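# Counting, prediction, and query by committee

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund, Seung, Shamir and Tishby bounded the prediction error of a two-member committee whose queries each yield at least $c$ bits of expected information. We give a short, self-contained proof, based on counting the leaves of a decision tree. The statement needs one correction: as printed, it is false for very small $c$. With its remainder term added rather than multiplied, it holds for every $c$ and every VC dimension $d$, with the original constants. The same proof gives the printed bound unchanged when $c\ge0.66$ or $d\ge100\ln(2/c)$.

## 1 Introduction

A learner that watches a stream of random inputs can save labels by requesting only those about which it is unsure. *Query by committee* [SOS92] does this by requesting a label when two randomly drawn consistent hypotheses disagree. Such labels tend to be informative. But why should informative labels lead to accurate predictions?

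The answer of Freund, Seung, Shamir and Tishby [FSST93] is that the labels of $m$ inputs contain only $O(d\log m)$ bits. Informative queries must therefore be far apart in the stream, and a committee that seldom disagrees seldom errs. Their Theorem 1 bounds the prediction error after $n$ queries by

$$\bigl(3+O(e^{-c_1n})\bigr)B_n,\qquad\text{where}\quad B_n=\frac nd\exp\left(-\frac{cn}{2(d+1)}\right).\tag{1}$$

That paper sketches the argument. The detailed treatment, and the closest work to ours, is [FSST97], which gives a high-probability version with different constants. It combines a martingale tail bound for the information in the queries, a second tail bound (from Sauer's lemma) for the information in all the labels, and an analysis of a stopping rule.

We keep the idea that queries must be far apart, but need neither of these tail bounds, nor the stopping rule. Instead we count the final version spaces that are reached early and can still make a mistake, and apply Hölder's inequality once. No theorem of learning theory is assumed.

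The tools have precedents. Our count adapts Pajor's proof of Sauer's lemma [Paj85]. The link between version space probabilities and the number of labelings is from [HKS91]. Hölder's inequality is used much as in the theory of guessing [Ari96], and comparisons of Shannon entropy with power sums are studied in [HT01]. Tosh and Dasgupta [TD18] analyze a generalized committee algorithm with a different potential function, and obtain rates in terms of a "shrinkage" coefficient.

The model is that of [FSST93]. A target $f$ is drawn from a prior $\mathcal P$ on a class $C$ of boolean functions with VC dimension $1\le d<\infty$. Inputs are drawn independently from $\mathcal D$. The *version space* $V$ consists of the concepts that fit the labels received so far, and the *posterior* is $\mathcal P$ conditioned on $V$. For each input $x$, the learner draws two independent hypotheses from the posterior, and queries $f(x)$ if they disagree on $x$. If $\chi$ is the posterior probability that $f(x)=1$, the query is made with probability $2\chi(1-\chi)$, and its expected information gain is

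$$\mathcal H(\chi)=-\chi\log_2\chi-(1-\chi)\log_2(1-\chi).$$

We say that the *gain is at least $c$* if, given any history, the next query satisfies $\mathbf E\,\mathcal H(\chi)\ge c$.[1] The *prediction error* $\epsilon_n$ is the probability that a committee member drawn after $n$ queries mislabels a fresh input, averaged over the target and the run.[2]

Section 2 shows why (1) needs a correction. Section 3, which is independent of it, contains the whole proof of the corrected theorem. Section 4 checks two conditions under which no correction is needed, and section 5 says what remains open.

## 2 A slow variant of the high-low game

An expected gain can come mostly from rare, very informative answers, so that a run of ordinary answers makes little progress. The following game uses this to violate (1).

Fix an integer $k\ge2$ and put

$$K=4^k,\qquad L=kK,\qquad q=2^{-1/K},\qquad \tau=K^{-4}.$$

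Then $q^{2L}=1/K$ and $1-q\ge1/(2K)$. Divide the nonnegative integers into blocks of length $L$, with $i$ in block $b(i)=\lfloor i/L\rfloor$. The concepts are

$$f_j(i)=\begin{cases}1,& i=j\ \text{ or }\ b(i)>b(j),\\0,&\text{otherwise.}\end{cases}$$

Concept $j$ has prior probability $(1-q)q^j$, and input $i$ has probability $(1-\tau)\tau^{b(i)}/L$. Two inputs in block 1 are shattered, but two inputs in different blocks, or three in one block, are not. So the VC dimension is 2.

**The gain.** Consider a version space $V$ with at least two members. Let $j_0$ be its smallest member and $p_j$ the posterior probabilities. If $b(j)<b(j')<b(j'')$, then $f_{j'}$ agrees with $f_j$ and $f_{j''}$ wherever these two agree. The second smallest member of $V$ therefore lies in block $b(j_0)$ or the next one, and has posterior probability at least $p_{j_0}/K$. Together with $p_{j_0}\ge1-q$, this gives

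$$\frac1{2K}\le p_{j_0}\le1-\frac1{2K}.\tag{2}$$

Call the inputs in block $b(j_0)$ *near*, and those in later blocks *far*. Earlier inputs are never queried. Up to a common factor, a near input $i$ is the next query with weight $p_i(1-p_i)$. The input $j_0$ has weight at least $1/(4K)$, while the far inputs together have weight at most $L\tau/2\le1/(4K^2)$. So the next query is far with probability at most $1/K$.

Call $i\in V$ *light* if $p_i<1/(4K)$, and *heavy* otherwise. Summing a geometric series, the light members have total posterior probability $\mu\le1/2$, and the light near inputs have weight at most $\mu$. If there is a light near input, then all heavy members precede it and are near, and their weight is at least $(1-\mu)\mu\ge\mu/2$. In either case, the next query is near and heavy with probability at least $(1-1/K)/3\ge1/4$. By (2), the gain is at least

$$\frac14\,\mathcal H\Bigl(\frac1{4K}\Bigr)\ge c:=\frac{k}{8K}.$$

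To obtain any VC dimension $d\ge3$, and to ensure that queries never run out, give half of the input probability to $d-2$ independent high-low games. Each is a uniformly random threshold on its own copy of $[0,1]$, with uniform inputs. Its gain is $\int_0^16\chi(1-\chi)\mathcal H(\chi)\,d\chi=7/(12\ln2)>c$. The gain of the combined game is an average of the gains of its parts, so it is still at least $c$.

**The error.** Suppose that the target has $j\ge n+L$ and that none of the first $n$ queries is far. This event has probability at least $q^{n+L}(1-1/K)^n\ge q^{3n+L}$. On it, by induction, every near query is answered 0 and removes a single integer, so $j_0\le n$ throughout.

A test input then equals $j_0$ with probability at least $(1-\tau)\tau^{n/L}/(2L)$. By (2), it is mislabeled with probability at least $1/(2K)$. Since $\tau^{1/L}=q^8$, we obtain

$$\epsilon_n\ge\alpha\,2^{-11n/K},\tag{3}$$

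with $\alpha>0$ independent of $n$.

Now take $k=128(d+1)$. Then $B_n=(n/d)e^{-8n/K}$, and $e^8>2^{11}$, so $\epsilon_n/B_n\to\infty$. Thus **for every $d\ge3$, the bound (1) fails for some $c$ with $\ln(1/c)=O(d)$.**

## 3 The committee filter: counting and prediction

Run the algorithm on the stream $x_1,x_2,\ldots$ until it has made $n$ queries. Let $T$ be the number of inputs read, and $v$ the prior probability of the final version space. Let $x$ be a fresh test input, and $A$ the event that a hypothesis drawn from the final posterior mislabels it. Thus $\epsilon_n=\Pr(A)$. Fix real numbers $m>0$ and $0<\lambda\le1$.

**Long runs make few mistakes.** Let $\chi_t$ be the posterior probability that $f(x)=1$ after $t$ inputs. Condition on the learner's history up to a time $t<T$. For each $x$, the conditional mean of $\chi_T$ is $\chi_t$. By concavity, the conditional probability of $A$ is

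$$\mathbf E\,2\chi_T(1-\chi_T)\le\mathbf E\,2\chi_t(1-\chi_t).$$

The right side is the conditional probability that $x_{t+1}$ is queried. Summing over $t$ gives

$$m\Pr(A,\,T>m)\le\sum_{t\ge0}\Pr(A,\,T>t)\le\sum_{t\ge0}\Pr(x_{t+1}\text{ is queried},\,T>t)\le n.\tag{4}$$

**Few short runs can make a mistake.** Fix $x$, the stream, and the learner's random seeds, all of which are independent of $f$.[3] The algorithm is now a binary decision tree, whose nodes are version spaces. A leaf $V$ is reached with probability $\mathcal P(V)$. Call a leaf *bad* if it has $T\le m$ and its concepts do not all agree on $x$. A run with $T\le m$ can make a mistake only at a bad leaf.

Let $\mathcal S(V)$ be the family of subsets of $\{x\}\cup\{x_t:t\le m\}$ that contain $x$ and are shattered by $V$. We claim that the subtree at $V$ has at most $|\mathcal S(V)|$ bad leaves. This holds at a leaf, because a bad leaf shatters $\{x\}$. An internal node $V$ with a bad leaf below it queries some $x_t$ with $t\le m$. Its children $V_0,V_1$ shatter no set containing $x_t$. The node $V$ shatters every set shattered by either child, and it also shatters $S\cup\{x_t\}$ whenever both children shatter $S$. Hence $|\mathcal S(V)|\ge|\mathcal S(V_0)|+|\mathcal S(V_1)|$, and the claim follows by induction.

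Each bad leaf contributes $\mathcal P(V)/\mathcal P(V)=1$ to the mean of $\mathbf 1_{\rm bad}/v$. Since shattered sets have at most $d$ elements,

$$\mathbf E\bigl[\mathbf 1_{\rm bad}/v\bigr]\le N:=\sum_{i=0}^{d-1}\binom{\lfloor m\rfloor}{i}.\tag{5}$$

**Each query shrinks the version space.** The choice of a query depends on $f$ only through the current version space. The answer therefore multiplies $\mathcal P(V)^\lambda$ by a factor whose mean is $\varphi(\chi)=\chi^{1+\lambda}+(1-\chi)^{1+\lambda}$. By symmetry we can write $\varphi(\chi)=g(\mathcal H(\chi))$. For $0<\chi<1/2$,

$$g'(\mathcal H(\chi))=\frac{\varphi'(\chi)}{\mathcal H'(\chi)}=-\lambda(1+\lambda)\ln2\int_0^1\bigl(\chi^u(1-\chi)^{1-u}\bigr)^\lambda du.$$

The integral is concave in $\chi$ and symmetric about $1/2$, so it is nondecreasing on $(0,1/2)$. Thus $g$ is decreasing and concave, and Jensen's inequality gives $\mathbf E\,\varphi(\chi)\le g(c)$ after any history. Choose $\gamma\le1/2$ with $\mathcal H(\gamma)=c$. Iterating over the $n$ queries,

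$$\mathbf E\,v^\lambda\le g(c)^n=e^{-\lambda a_\lambda n},\qquad\text{where}\quad a_\lambda=-\frac1\lambda\ln\bigl(\gamma^{1+\lambda}+(1-\gamma)^{1+\lambda}\bigr).\tag{6}$$

The number $a_\lambda$ is the Rényi entropy of order $1+\lambda$ of a coin with bias $\gamma$. It tends to $c\ln2$ as $\lambda\to0$.

Hölder's inequality now combines (5) and (6):

$$\Pr(\text{bad})\le\bigl(\mathbf E[\mathbf 1_{\rm bad}/v]\bigr)^{\frac\lambda{1+\lambda}}\bigl(\mathbf E\,v^\lambda\bigr)^{\frac1{1+\lambda}}\le\bigl(Ne^{-a_\lambda n}\bigr)^{\frac\lambda{1+\lambda}}.$$

Let $n\ge d$ and write $m=ds/3$. If $s<3$, then $m<n\le T$ and no leaf is bad. If $s\ge3$, then $N\le(s/3)^{d-1}(1+3/s)^m\le(s/3)^{d-1}e^d\le3s^{d-1}$. Adding the contribution (4) of the long runs, we have for every $s>0$

$$\boxed{\ \epsilon_n\le\frac{3n}{ds}+2\bigl(s^{d-1}e^{-a_\lambda n}\bigr)^{\frac\lambda{1+\lambda}}\ }\tag{7}$$

It remains only to choose $s$ and $\lambda$.

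**Theorem 1** *Let $C$ have VC dimension $d$, and let the gain be at least $c>0$. There is a constant $c_1>0$, depending only on $c$, such that for all $n\ge d$:*

*(a) $\epsilon_n\le3B_n+2e^{-c_1n}$.*

*(b) If $c\ge0.66$ or $d\ge100\ln(2/c)$, then $\epsilon_n\le(3+2e^{-c_1n})B_n$.*

*Proof.* Put $s=\exp\bigl(cn/(2(d+1))\bigr)$, so that the first term of (7) is $3B_n$. Since $\ln2>1/2$, some $\lambda$ has $a_\lambda>c/2$. Since $s^{d-1}\le e^{cn/2}$, this proves (a).

For (b), write the second term of (7) as $(2/s)\bigl(s^{d+1/\lambda}e^{-a_\lambda n}\bigr)^{\lambda/(1+\lambda)}$. As $1/s\le B_n$, it suffices that

$$a_\lambda>\frac c2\cdot\frac{d+1/\lambda}{d+1}.\tag{8}$$

Section 4 checks (8) in both cases, with $\lambda$ and a positive lower bound on the difference depending only on $c$. ∎

The exact expression (1) also holds for all $c$ and $d$ once an exponentially unlikely set of runs is excluded. Take $s$ and $\lambda$ as in (a), and omit $x$ from the counting argument. The same induction shows that at most $\sum_{i\le d}\binom{\lfloor m\rfloor}i$ leaves have $T\le m$. For $s\ge3$ this is at most $s^d\le e^{cn/2}$, and for $s<3$ there are no such leaves. Hölder's inequality gives $\Pr(T\le m)\le e^{-c_1n}$, and then (4) gives

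$$\Pr(A\mid T>m)\le\bigl(3+O(e^{-c_1n})\bigr)B_n.$$

## 4 Lower bounds on the Rényi entropy

Condition (8) concerns only a coin of entropy $c$, and does not involve the algorithm.

### 4.1 The case of large gain

For $\lambda=1$, condition (8) reads $g(c)<e^{-c/2}$, whatever the value of $d$. The function $g(c)-e^{-c/2}$ is concave and vanishes at $c=0$. At $c=\mathcal H(1/6)=0.65002\ldots$ it is negative, because there $g(c)=13/18<0.7223$ and $e^{-c/2}>0.7225$. It is therefore negative for all larger $c$, and in particular for $c\ge0.66$. This range contains both of the gains, $0.84$ and $0.672$, that [FSST93] obtains for its examples.

### 4.2 The case of large dimension

Using $-\ln y\ge1-y$ and $1-p^\lambda\ge\lambda p^\lambda\ln(1/p)$, we get

$$a_\lambda\ge\frac1\lambda\Bigl[\gamma(1-\gamma^\lambda)+(1-\gamma)\bigl(1-(1-\gamma)^\lambda\bigr)\Bigr]\ge\gamma^\lambda c\ln2.$$

Take $1/\lambda=10\ln(1/\gamma)$. Then $a_\lambda\ge e^{-0.1}c\ln2>0.62c$. The standard inequality $\mathcal H(\gamma)\le2\sqrt{\gamma(1-\gamma)}$ gives $1/\lambda\le20\ln(2/c)$. If $d\ge100\ln(2/c)$, then $1/\lambda\le d/5$, and the right side of (8) is at most $0.6c$, as required.

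## 5 Summary and open problems

The exponential convergence of query by committee follows from three elementary estimates, (4), (5) and (6). They give the bound of [FSST93] with its original constants, subject to a correction that section 2 shows cannot be omitted in general.

They also give a bound with no remainder term. Setting $s=\exp\bigl(a_\lambda n/(d+1/\lambda)\bigr)$ in (7) yields, for all $c$ and all $n\ge d$,

$$\epsilon_n\le\Bigl(\frac{3n}d+2\Bigr)\exp\left(-\frac{a_\lambda n}{d+1/\lambda}\right).\tag{9}$$

With the $\lambda$ of section 4.2, the decay rate is at least $0.62c/(d+20\ln(2/c))$. By (3), for fixed $d\ge3$ the rate can be as low as $O(c/\ln(1/c))$, so the logarithm is necessary.

Likewise, the condition $d\ge100\ln(2/c)$ in Theorem 1(b) is best possible up to a constant factor. We have not determined the exact set of pairs $(c,d)$ for which the uncorrected bound (1) always holds. In particular, its status for $d\le2$ and small $c$ is left open.

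## Footnotes

[1] One may also allow version spaces of zero prediction error, at which the algorithm stops querying. If this happens before the $n$th query, set $T=\infty$ and $v=0$, and do not count the run as bad. Such runs almost surely make no mistake, and the proof is unchanged.

[2] The probability that at least one of the two members errs is $\frac32\epsilon_n$. By (9), $\epsilon_n$ is always exponentially small, and so is $\epsilon_n/B_n$ under (8). Theorem 1 therefore holds for this reading too, with $2e^{-c_1n}$ replaced by $O(e^{-c_1n})$ and with constants that may depend on $d$.

[3] For example, draw in advance two infinite sequences of independent samples from $\mathcal P$ for each input, and let each committee member be the first term of its sequence that lies in the version space. Branches of prior probability zero are discarded.
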